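# How many nominal problems is a robust problem worth? A cube-root law for decomposable convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cost is decomposable when it is a sum of $n$ convex functions of one variable each. Taking a worst case destroys this structure, and we ask how many decomposable problems must be solved to compensate. The feasible set is compact and convex, and is accessed through an exact solver for decomposable objectives. The cost terms are nonnegative. Uncertainty is described either by $m$ arbitrary scenarios, or by $m$ nonnegative budget constraints in the practicable robust counterpart of Delage, Gianoli and Sansò. In both cases, for $1/n\le\varepsilon\le\sqrt n$, we find a $(1+\varepsilon)$-optimal decision with $O(n^{1/3}\varepsilon^{-2/3}\log m\log^3 n)$ solves. The bound involves no Lipschitz constant, width or condition number. We also prove that a randomized algorithm needs $\Omega((n/K^2)^{1/3}/\log n)$ solves to guarantee a factor $K\le\sqrt{n/200}$, even with linear costs and $m\le n$. At any fixed accuracy and with polynomially many scenarios or budgets, a robust problem is therefore worth $n^{1/3}$ nominal ones, up to logarithmic factors.

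**Key Words:** Robust optimization, separable convex programming, oracle complexity, fractional packing, network congestion

## 1 Introduction

Many planning models charge a separate convex cost to each decision variable. Routing with queueing delays is a standard example. The owner of such a model usually has a good solver for it, and would like to keep that solver when the cost curves become uncertain.

Delage et al. (2015) study this situation through the problem

$$\min_{x\in\mathcal X}\ \max_{\xi\in\mathcal U_\xi}\ \sum_{i=1}^n h_i(x_i,\xi),\tag{1}$$

where each term is convex in $x_i$ and may depend on $\xi$ in any way. They propose to replace it with the practicable robust counterpart (PRC)

$$\min_{x\in\mathcal X}P(x),\qquad P(x):=\max_{\alpha\in\mathcal U_\alpha}\ \sum_{i=1}^n \big[\alpha_i f_i^+(x_i)+(1-\alpha_i)\hat f_i(x_i)\big],\tag{2}$$

which mixes a nominal curve $\hat f_i$ with a pessimistic curve $f_i^+$. Their aim is a robust model that takes little more effort than the nominal one.

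Their Proposition 3.4 shows, under regularity conditions, that a suitable $\mathcal U_\alpha$ recovers the exact optimum of (1). In its proof a single mixture of the two curves is enough, but that mixture is built from the unknown optimum. So one decomposable problem suffices for someone who already knows the answer. We ask how many are needed by someone who does not.

Throughout, $n,m\ge2$, and $\mathcal X$ is a nonempty compact convex subset of a known compact box $\prod_i\mathcal I_i$.

**Definition 1.1** *In a* nominal solve*, an algorithm supplies closed convex functions $\phi_i:\mathcal I_i\to\mathbb R\cup\{+\infty\}$ and receives a minimizer of $\sum_i\phi_i(x_i)$ over $\mathcal X$. Ties are broken arbitrarily, including when the sum is infinite throughout $\mathcal X$.*

The algorithm knows the costs and the uncertainty set. It learns about $\mathcal X$ only through nominal solves. We make three contributions.

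1. For problem (1) with $m$ scenarios and nonnegative convex terms, $O(n^{1/3}\varepsilon^{-2/3}\log m\log^3n)$ solves give relative error $\varepsilon$, for any $\varepsilon\in[1/n,\sqrt n]$ (Theorem 3.1). The curves may be nonsmooth, may blow up at a capacity, and need not be related across scenarios. To our knowledge, the best published bound that is independent of the width and logarithmic in $m$ is of order $\sqrt n/\varepsilon$, and it is for linear costs.
2. The same count holds for the PRC with continuous nonnegative convex curves when $\mathcal U_\alpha$ is defined by $m$ nonnegative budget constraints (Theorem 3.2). Such a set can have exponentially many vertices.
3. In both settings the exponent $1/3$ is optimal, even for randomized algorithms (Theorem 4.1). For polynomial $m$, the bounds agree up to logarithmic factors at every fixed $\varepsilon$, and throughout the range $1\le\varepsilon\le\sqrt n/30$.

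Section 2 reviews earlier work. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 applies the results to network congestion, and Section 6 concludes.

**Remark 1** We count solves, and we assume exact real computation between them. We do not claim that the factor $\varepsilon^{-2/3}$ is optimal as $\varepsilon\to0$.

## 2 Related work

Bertsimas and Sim (2003) reduce a binary problem with one uncertainty budget to $n+1$ nominal problems. For convex problems, Ben-Tal et al. (2015) use online learning to reach additive error $\varepsilon$ with $O(G^2D^2/\varepsilon^2)$ calls to a nominal solver, where $G$ bounds gradients and $D$ is a diameter. Such constants are large for queueing costs near capacity.

With finitely many scenarios, (1) is a min-max resource sharing problem, and with linear costs it is fractional packing. Price-directive methods need a number of iterations proportional to the width (Plotkin et al. 1995) or nearly proportional to $m$ (Grigoriadis and Khachiyan 1996, Garg and Könemann 2007).

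The closest work to ours uses separable quadratic subproblems. Bienstock and Iyengar (2006) need $O(\varepsilon^{-1}\sqrt{kn\log m})$ of them when each constraint has at most $k$ nonzeros. Nesterov (2008) uses a rounding ellipsoid, diagonal for nonnegative data, to reach about $\sqrt n/\varepsilon$ iterations. Up to logarithms, our bound is the two-thirds power of that quantity.

The exponent $1/3$ is familiar from the width reduction of Christiano et al. (2011). Ene and Vladu (2019) solve $\ell_\infty$ and $\ell_1$ regression with $\tilde O(n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ weighted least-squares problems. Those two objectives are easy under Definition 1.1, because one is decomposable and the sublevel sets of the other are boxes. The difficulty here is that each scenario adds up many coordinates.

Our algorithm borrows several ideas:

- Its corrections are a form of width reduction.
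- Its weighted entropy comes from the area-convex regularizers of Sherman (2017) and Boob et al. (2019), which give width-dependent bounds.
- It predicts the next cost vector as in Rakhlin and Sridharan (2013), and shortens steps as in Garg and Könemann (2007).
- Lemma 3.2 is a nonlinear substitute for diagonal rounding. It uses sensitivities in the sense of Langberg and Schulman (2010).

The lower bound follows the tradition of instances that can be uncovered only one piece at a time (Nemirovski and Yudin 1983; see Woodworth and Srebro 2016 for proximal oracles). What is new there is an instance that withstands every decomposable convex query.

## 3 Solving the robust problem with $n^{1/3}$ nominal solves

For scenarios $\xi^1,\dots,\xi^m$, write

$$h_{ij}:=h_i(\cdot,\xi^j),\qquad H_j(x):=\sum_i h_{ij}(x_i),\qquad F(x):=\max_jH_j(x).$$

Let $F^*$ and $P^*$ be the minima of $F$ and $P$ over $\mathcal X$.

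**Theorem 3.1** *Let each $h_{ij}:\mathcal I_i\to[0,+\infty]$ be closed and convex, and let $F^*<\infty$. For $1/n\le\varepsilon\le\sqrt n$, a deterministic algorithm finds $x\in\mathcal X$ with $F(x)\le(1+\varepsilon)F^*$ using*

$$O\big(n^{1/3}\varepsilon^{-2/3}\log m\,\log^3n\big)$$

*nominal solves.*

**Theorem 3.2** *Let $\hat f_i,f_i^+:\mathcal I_i\to[0,\infty)$ be continuous and convex. Let $\mathcal U_\alpha=\{\alpha\in[0,1]^n:B\alpha\le\mathbf 1\}$ with $B\in\mathbb R_+^{m\times n}$. For $1/n\le\varepsilon\le\sqrt n$, a deterministic algorithm finds $x\in\mathcal X$ with $P(x)\le(1+\varepsilon)P^*$, within the same bound on the number of nominal solves.*

### 3.1 Normalization and a decomposable regularizer

**Definition 3.1** *An instance is* normalized *if $\mathcal X\subseteq[0,1]^n$ and each $h_{ij}:[0,1]\to[0,1]$ is convex and $40n^3$-Lipschitz.*

Put $\zeta:=1+1/(10n)$. The first lemma removes all dependence on the scale and steepness of the costs. Its proof is in Appendix A.

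**Lemma 3.1** *Given $\tau>0$, at most two nominal solves either show that $F^*>\tau$ or produce a box that meets $\mathcal X$ and has the following property. Restricting to the box, rescaling each coordinate affinely and dividing the costs by $\zeta\tau$ gives a normalized instance. If $F^*\le\tau$, this instance has optimal value at most $1$.*

The second lemma supplies one decomposable function whose curvature controls every scenario. Its proof is in Appendix B and uses no solves.

**Lemma 3.2** *For a normalized instance one can construct a decomposable, strictly convex, continuously differentiable $\psi$ on $[0,1]^n$ with $0\le\psi\le(1+F)/2$, such that*

$$\big(H_j(z)-H_j(x)\big)^2\le N\,D(z,x)\qquad\text{for all }j,x,z.\tag{3}$$

*Here $D(z,x):=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle$, and $N=O(n\log m\log^2n)$ depends only on $n$ and $m$.*

### 3.2 The procedure

Fix a normalized instance and $\varepsilon\in[1/(2n),\sqrt n]$. We allow an extra continuous convex term $R$ on $\mathcal X$. It is zero for Theorem 3.1 and is needed only for Theorem 3.2. Set

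$$\ell=1+\ln(1+n),\quad \rho=8(n\varepsilon)^{1/3},\quad \eta=\frac1{2000\,\ell^2\rho},\quad \mu=\frac{\ln m}{\eta},\quad\lambda=\frac{\mu\rho}{N}.$$

Note that $\ell\ge2$ and $\rho\ge4$. For $u\in\mathbb R^m$, define the soft maximum and its gradient, which is a probability vector:

$$\operatorname{sm}(u):=\frac1\eta\ln\sum_j\exp(\eta u_j),\qquad\pi(u):=\nabla\operatorname{sm}(u).$$

Define also

$$e(s):=(s+1/n)\ln(1+ns),\qquad E_j(x):=\sum_ie(h_{ij}(x_i)).$$

On $[0,1]$ the function $e$ is convex and $1\le e'\le\ell$. Hence $E_j$ is decomposable and convex, and $0\le E_j\le\ell H_j$.

The procedure maintains $\Lambda,S,u\in\mathbb R^m$ and $\Theta,Q\in\mathbb R$, all initially zero. They define the objective

$$\mathcal L(z):=\langle\Lambda,H(z)-\mathbf 1\rangle+\Theta R(z)+\langle\pi(u),E(z)\rangle+\mu\psi(z).\tag{4}$$

All minimizations are over $\mathcal X$. Each round has four parts.

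1. **Correct.** Compute the minimizer $x$ of $\mathcal L$. While $H_j(x)>\rho$ for some $j$, add $\lambda$ to that $\Lambda_j$ and recompute $x$. Each such addition is a *correction*.
2. **Try.** Put $b=S-E(x)$, $w=\pi(b+H(x))$ and $\mathcal T(z)=\langle w,H(z)\rangle-1+R(z)$. Compute the minimizer $y$ of $\mathcal L+\mathcal T$. If $F(y)\le2\rho$, set $\theta=1$ and call the round *full*. Otherwise set $\theta=2\rho/F(y)$ and call it *short*.
3. **Update.** Add $\theta w$ to $\Lambda$, $\theta$ to $\Theta$, $\theta H(y)$ to $S$, and $\theta(R(y)-1)$ to $Q$. Replace $u$ with $b+\theta H(y)$.
4. **Test.** If $\max_jS_j+Q\le\varepsilon\Theta$, stop and return the $\theta$-weighted average $\bar x$ of all points $y$ so far.

When $R=0$, each minimization is one nominal solve.

**Proposition 3.1** *If the procedure stops, then $F(\bar x)+R(\bar x)\le1+\varepsilon$. If some $x^*\in\mathcal X$ has $F(x^*)\le1$ and $R(x^*)\le0$, then it stops within*

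$$2+\frac{6\mu}{\varepsilon}+\frac{48N}{\rho^2}=O\big(n^{1/3}\varepsilon^{-2/3}\log m\log^2n\big)\tag{5}$$

*minimizations.*

The two main terms in (5) explain the exponent. Up to logarithms, there are $\rho/\varepsilon$ full rounds, and $n/\rho^2$ corrections and short rounds. The choice of $\rho$ balances them.

### 3.3 Analysis of the procedure

**Proof of Proposition 3.1:** By convexity, $H_j(\bar x)+R(\bar x)\le(S_j+Q+\Theta)/\Theta$. This gives the first claim.

Now assume that $x^*$ exists. Since $\Lambda\ge0$ and $\Theta\ge0$, at all times

$$\min\mathcal L\le\mathcal L(x^*)\le\ell+\mu.\tag{6}$$

*Step 1: Growth around a minimizer.* Define

$$d_j(z,x):=\sum_i\Big(\sqrt{h_{ij}(z_i)+1/n}-\sqrt{h_{ij}(x_i)+1/n}\Big)^2,\qquad \delta_j(z,x):=\sum_i|h_{ij}(z_i)-h_{ij}(x_i)|.$$

Between $x$ and $z$, the function $H_j$ changes by at most $\delta_j$, and $E_j$ by at most $\ell\delta_j$. For $p,q\ge0$ we have $|p^2-q^2|=|p-q|(p+q)\le(p-q)^2+2q|p-q|$. The Cauchy–Schwarz inequality therefore gives

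$$\delta_j\le d_j+2\sqrt{(H_j(x)+1)\,d_j},\qquad\delta_j^2\le2\,d_j\,\big(H_j(z)+H_j(x)+2\big).\tag{7}$$

Write $v=\pi(u)$ and $d(z,x)=\sum_jv_jd_j(z,x)$. We claim that if $x$ minimizes a function of the form (4), then

$$\mathcal L(z)\ge\mathcal L(x)+d(z,x)+\mu D(z,x)\qquad\text{for all }z\in\mathcal X.\tag{8}$$

To see this, compare $x$ with $x+t(z-x)$. Bound the first two terms of (4) by their chords. Bound each $h_{ij}$ inside $e$ by its chord, which is allowed because $e$ is increasing. Dividing by $t$ and letting $t\downarrow0$ shows that $\mathcal L(z)-\mathcal L(x)$ is at least

$$\mu D(z,x)+\sum_{i,j}v_j\big[e(s'_{ij})-e(s_{ij})-e'(s_{ij})(s'_{ij}-s_{ij})\big],$$

where $s_{ij}=h_{ij}(x_i)$ and $s'_{ij}=h_{ij}(z_i)$. With $p=s'_{ij}+1/n$ and $q=s_{ij}+1/n$, the bracket equals $p\ln(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$. This proves (8).

*Step 2: Corrections.* Put $g:=\lambda\rho=\mu\rho^2/N$. Suppose that the minimizer $x$ has $H_j(x)>\rho$. For $z\in\mathcal X$, let $t=H_j(x)-H_j(z)$. By (3) and (8),

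$$\mathcal L(z)+\lambda(H_j(z)-1)-\mathcal L(x)\ \ge\ \frac{\mu t^2}{N}+\lambda(\rho-1-t)\ \ge\ \lambda\Big(\rho-1-\frac\rho4\Big)\ \ge\ \frac g2.$$

Each correction thus raises $\min\mathcal L$ by at least $g/2$. By (6), every correction loop ends.

From here on, unmarked symbols refer to the end of a correction loop, and the mark $+$ refers to the end of the next one. The function $d$ always uses the unmarked weights $v$. Let $V=\min\mathcal L$ and $a=b-u$. The update rules give

$$S-u=E(x)+a,\qquad S^+-u^+=E(x),\qquad a^+=E(x)-E(x^+).\tag{9}$$

In the first round $a=-E(x)$. Since $F(x)\le\rho$, we always have $\|a\|_\infty\le\ell\rho$.

*Step 3: Local estimates for the soft maximum.* Let $\mathcal B$ be the sup-norm ball of radius $2\ell\rho$ around $u$. It contains $b$, $b+\theta H(x)$, $b+H(x)$ and $u^+$. On $\mathcal B$ we have $v/2\le\pi\le2v$. Define

$$\|c\|^2:=\sum_jv_jc_j^2,\qquad|c|:=\min_{s\in\mathbb R}\|c-s\mathbf 1\|.$$

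The second derivative of $\operatorname{sm}$ in direction $c$ is $\eta$ times the variance of $c$ under $\pi$. Hence, for $u',u''\in\mathcal B$ and $c=u''-u'$,

$$\frac\eta4|c|^2\le\operatorname{sm}(u'')-\operatorname{sm}(u')-\langle\pi(u'),c\rangle\le\eta|c|^2.\tag{10}$$

Let $r=\pi(u'')-\pi(u')$. Along the segment from $u'$ to $u''$, the derivative of $\pi_j$ is $\eta\pi_j(c_j-\langle\pi,c\rangle)$. Integration gives

$$|r_j|\le16\eta\ell\rho\,v_j,\qquad\sum_jr_j^2/v_j\le4\eta^2|c|^2.$$

Combine these bounds with the first inequality of (7), using $H_j(x)+1\le5\rho/4$ and $\eta\ell^2\rho=1/2000$. For every $z\in\mathcal X$,

$$\ell\sum_j|r_j|\,\delta_j(z,x)\le\frac{d(z,x)}{125}+\sqrt{\frac{\eta|c|^2\,d(z,x)}{100}}\le\frac{d(z,x)}8+\frac{\eta|c|^2}{25}.\tag{11}$$

*Step 4: The minimum rises.* The function $\mathcal L+\mathcal T$ has the form (4) with the same $v$, so (8) applies to it at $y$. Write

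$$\mathcal L+\theta\mathcal T=(1-\theta)\mathcal L+\theta(\mathcal L+\mathcal T).$$

Apply (8) to both parts, and then once more to $\mathcal L(y)$. Since $\sqrt d$ satisfies the triangle inequality, $d(z,x)\le3\big(\tfrac12d(y,x)+d(z,y)\big)$. We obtain

$$(\mathcal L+\theta\mathcal T)(z)\ge V+\theta\mathcal T(y)+\theta\mu D(y,x)+\frac\theta2d(y,x)+\frac13d(z,x).$$

After the update, and before any correction, the objective is $\mathcal L^\circ=\mathcal L+\theta\mathcal T+\langle v^+-v,E\rangle$. By (11), $\mathcal L^\circ(z)\ge A+\frac15d(z,x)$, where

$$A:=V+\theta\mathcal T(y)+\theta\mu D(y,x)+\frac\theta2d(y,x)+\langle v^+-v,E(x)\rangle-\frac\eta{25}|u^+-u|^2.$$

Suppose that $k$ corrections follow. Step 2 gives $V^+\ge A+kg/2$. Each correction also lowers the objective at any point by at most $\lambda\le g/4$, so $V^+\ge A+\frac15d(x^+,x)-kg/4$. Averaging the two bounds yields

$$V^+\ge A+\frac1{10}d(x^+,x)+\frac{kg}8.\tag{12}$$

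*Step 5: The soft maximum rises no faster.* Let $\Delta=H(y)-H(x)$ and $\sigma=|H(x)|^2$. We move from $u$ to $u^+$ in three stages:

$$\begin{aligned}
\operatorname{sm}(b)&\le\operatorname{sm}(u)+\langle v,a\rangle+\eta\|a\|^2,\\
\operatorname{sm}(b+\theta H(x))&\le\operatorname{sm}(b)+\theta\langle w,H(x)\rangle-\tfrac14\theta\eta\sigma,\\
\operatorname{sm}(u^+)&\le\operatorname{sm}(b+\theta H(x))+\theta\langle w,\Delta\rangle+\tfrac18\theta\, d(y,x)+\tfrac1{25}\theta\eta\sigma+\eta\theta^2\|\Delta\|^2.
\end{aligned}\tag{13}$$

The first line is (10). The second uses convexity between $b$ and $b+H(x)$, followed by the lower bound in (10) with $u'=b+H(x)$ and $u''=b$. The third uses (10), followed by (11) to replace $\pi(b+\theta H(x))$ with $w$.

*Step 6: A decreasing potential.* Let

$$\Psi:=\operatorname{sm}(u)+\langle v,S-u\rangle+Q-V.$$

By (9),

$$\Psi^+-\Psi=\operatorname{sm}(u^+)-\operatorname{sm}(u)-\langle v,a\rangle+\langle v^+-v,E(x)\rangle+(Q^+-Q)-(V^+-V).$$

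Insert (12) and (13). The first-order terms cancel, because $\theta\mathcal T(y)=\theta\langle w,H(y)\rangle+Q^+-Q$. Since $u^+-u=a+\theta H(x)+\theta\Delta$, we also have $|u^+-u|^2\le3(\|a\|^2+\theta\sigma+\theta^2\|\Delta\|^2)$. Therefore

$$\begin{aligned}\Psi^+-\Psi\le\ &2\eta\|a\|^2-\Big(\frac14-\frac4{25}\Big)\theta\eta\sigma+\Big[2\eta\theta^2\|\Delta\|^2-\frac38\theta\, d(y,x)\Big]\\&-\frac1{10}d(x^+,x)-\theta\mu D(y,x)-\frac{kg}8.\end{aligned}$$

The second inequality of (7), with $\theta F(y)\le2\rho$, gives $\theta\|\Delta\|^2\le7\rho\,d(y,x)$. So the bracket is nonpositive. The same inequality gives $(a_j^+)^2\le5\ell^2\rho\,d_j(x^+,x)$, and hence

$$2\eta\sum_jv_j^+(a_j^+)^2\le\frac1{100}d(x^+,x).$$

It follows that $\Phi:=\Psi+2\eta\sum_jv_ja_j^2$ satisfies

$$\Phi^+\le\Phi-\theta\mu D(y,x)-\frac{kg}8.\tag{14}$$

*Step 7: Counting.* In a short round $F(y)-F(x)\ge F(y)/2$. By (3),

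$$\theta\mu D(y,x)\ge\frac{2\rho}{F(y)}\cdot\frac{\mu F(y)^2}{4N}\ge g.$$

The initial objective is nonnegative. If the first loop makes $k_0$ corrections, then at its end $\Phi\le\mu+\rho-k_0g/2$. In the other direction, (6), (9) and the first line of (13) give

$$\Phi\ge\operatorname{sm}(b)+Q-V\ge\max_jS_j+Q-\ell\rho-\ell-\mu.$$

Let $Z$ be the number of corrections and short rounds so far. Summing (14) shows that, at the end of every correction loop,

$$\max_jS_j+Q+\frac g8Z\le2\mu+\rho+\ell\rho+\ell\le3\mu.$$

The procedure has not yet stopped, so $\max_jS_j+Q\ge\varepsilon\Theta\ge0$. Thus at most $\Theta\le3\mu/\varepsilon$ full rounds have occurred, and $Z\le24N/\rho^2$. A round uses two minimizations, and a correction uses one more. This gives (5). $\square$

### 3.4 Consequences for the two robust models

**Proof of Theorem 3.1:** One solve computes $U=\min_{x\in\mathcal X}\sum_i\max_jh_{ij}(x_i)$. Nonnegativity gives $F^*\le U\le nF^*$. If $U=0$, return the minimizer.

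Otherwise consider the targets $\tau=\zeta^kU/n$ for $0\le k\le\lceil\log_\zeta n\rceil$. To test a target, apply Lemma 3.1 and run the procedure with $R=0$ and accuracy $\varepsilon/2$. Cut the run off at the bound (5), and call the test successful if the procedure stops. Every $\tau\ge F^*$ succeeds. Every success yields a point with $F(x)\le\zeta\tau(1+\varepsilon/2)$.

There are $O(n\log n)$ targets. With $O(\log n)$ tests, bisection finds a successful target that is either the first one or follows a failed one. In both cases $\tau\le\zeta F^*$. Finally, $\zeta^2(1+\varepsilon/2)\le1+\varepsilon$ because $\varepsilon\ge1/n$. $\square$

For the PRC, we apply the procedure to the adversary's problem.

**Proof of Theorem 3.2:** Let $M(x,\alpha)$ be the sum in (2), and put $G(\alpha)=\min_{x\in\mathcal X}M(x,\alpha)$. The function $G$ is continuous, concave and nonnegative. By the minimax theorem, $P^*=\max_{\mathcal U_\alpha}G$.

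*Step 1: A normalized instance.* Put $\bar\alpha_i=1/\max\{1,\max_jB_{ji}\}$. Every point of $\mathcal U_\alpha$ has the form $\alpha(s)=(\bar\alpha_is_i)_i$ with $s\in[0,1]^n$. Use this cube as the feasible set. Take the scenarios $h_{ij}(s_i)=B_{ji}\bar\alpha_is_i$, and one more scenario whose terms all equal $1/n$. This instance is normalized, and

$$F(s)=\max\{1,\|B\alpha(s)\|_\infty\}.$$

For a target $\tau>0$, let $\beta=1+\varepsilon/2$ and $R(s)=\beta\big(1-G(\alpha(s))/\tau\big)$. Run the procedure with accuracy $\varepsilon/2$, cut off at the bound (5).

*Step 2: Each minimization takes one solve.* Up to a constant, the objective is $\sum_i\gamma_i(s_i)-c\,G(\alpha(s))$, with $c\ge0$ and continuous strictly convex $\gamma_i$. It is the maximum over $x\in\mathcal X$ of the convex-concave function $\sum_i\gamma_i(s_i)-cM(x,\alpha(s))$. Make a nominal solve with the convex functions

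$$\phi_i(t)=\max_{0\le s\le1}\Big\{c\big[\bar\alpha_is\,f_i^+(t)+(1-\bar\alpha_is)\hat f_i(t)\big]-\gamma_i(s)\Big\}.$$

Its answer $\hat x$ and the required minimizer $s$ form a saddle point. Hence $s_i$ is the unique maximizer in the definition of $\phi_i(\hat x_i)$. When $c>0$, we also have $G(\alpha(s))=M(\hat x,\alpha(s))$. This supplies $R(y)$ at every trial point.

*Step 3: Both outcomes are informative.* If $\tau\le P^*$, the run succeeds by Proposition 3.1. After any success, $F(\bar s)\le\beta G(\alpha(\bar s))/\tau$. The point $\alpha(\bar s)/F(\bar s)$ lies in $\mathcal U_\alpha$. Concavity and $G(0)\ge0$ then give

$$P^*\ge G(\alpha(\bar s))/F(\bar s)\ge\tau/\beta.$$

After a failure, let $\mathcal Y\subseteq\mathcal X$ be the convex hull of the solver's answers. They are also valid answers for the feasible set $\mathcal Y$, so the same run fails for $\mathcal Y$. Hence $\min_{\mathcal Y}P<\tau$. Minimizing $P$ over this known polytope needs no further access to $\mathcal X$.

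*Step 4: Bisection.* One solve computes

$$U=\min_{x\in\mathcal X}\sum_i\max_{0\le t\le\bar\alpha_i}\big[tf_i^+(x_i)+(1-t)\hat f_i(x_i)\big].$$

Each summand is at most $P(x)$, so $P^*\le U\le nP^*$. If $U=0$, return the minimizer. Otherwise use targets in ratio $\zeta$, from $U/n$ to just above $\beta U$. The first succeeds and the last fails. With $O(\log n)$ tests we find a success at some $\tau$ and a failure at $\zeta\tau$. Step 3 then provides $x$ with $P(x)<\zeta\tau\le\zeta\beta P^*\le(1+\varepsilon)P^*$. $\square$

Theorem 3.1 also covers a continuum of scenarios driven by a few factors.

**Corollary 3.1** *Let $\mathcal U_\xi$ lie in the unit ball of a norm on $\mathbb R^d$. Suppose that the terms of (1) are nonnegative, closed and convex in $x_i$, that the optimal value is finite, and that $h_i(s,\xi')\le\exp(L\|\xi-\xi'\|)\,h_i(s,\xi)$ for some $L\ge1$. For $2/n\le\varepsilon\le\sqrt n$, a $(1+\varepsilon)$-optimal solution of (1) can be found with $O(d\log(nL)\,n^{1/3}\varepsilon^{-2/3}\log^3n)$ nominal solves.*

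**Proof of Corollary 3.1:** The set $\mathcal U_\xi$ has a $1/(10nL)$-net of at most $(1+20nL)^d$ of its points. Replacing $\mathcal U_\xi$ with the net changes the objective by a factor of at most $\exp(1/(10n))$. Apply Theorem 3.1 with accuracy $\varepsilon/2$. $\square$

In this corollary, the work between solves is exponential in $d$.

## 4 A matching lower bound

**Theorem 4.1** *Let $K\ge1$ and $n\ge200K^2$. In each of the settings of Theorems 3.1 and 3.2, there is a fixed objective with linear terms and $m\le n$ for which the following holds. Suppose that a randomized algorithm makes at most $J$ nominal solves. Suppose also that, for every nonempty polytope $\mathcal X\subseteq[0,1]^n$ and every valid solver, it returns with probability at least $1/2$ a feasible point within a factor $K$ of optimal. Then*

$$J=\Omega\left(\frac{(n/K^2)^{1/3}}{\log n}\right).$$

The instance sends one unit of traffic through a sequence of levels. At each level, traffic may continue or exit. A good robust solution must carry much of the traffic to the last level. A decomposable query cannot tell which links continue and which exit, and so its answer tends to exit early.

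**Lemma 4.1** *Take $4k$ rows of $k$ numbers in $[0,1]$, each row with sum at least $1$. Choose one entry from each row, uniformly and independently. With probability at least $5/9$, the chosen entries have sum at least $1$.*

**Proof of Lemma 4.1:** The sum has mean $\nu\ge4$ and variance at most $\nu$. By Chebyshev's inequality, it is below $1$ with probability at most $\nu/(\nu-1)^2\le4/9$. $\square$

**Proof of Theorem 4.1:**

*Step 1: The instances.* Put $T=\lfloor(n/(200K^2))^{1/3}\rfloor$ and $k=\lceil4KT\rceil$. Form $T$ levels, each consisting of $8k$ rows of $k$ coordinates. This uses $8Tk^2\le n$ coordinates. The remaining ones range freely over $[0,1]$ and have zero cost.

Independently at each level $l$, choose a uniformly random row $\mathsf R_l$. Form $\mathsf S_l$ by choosing a uniformly random coordinate from each of the other rows, independently. Call $p,q\in[0,1]^T$ a *flow* if, with $p_0=1$,

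$$p_l+q_l\ge p_{l-1}-\frac1{4T}\qquad(l=1,\dots,T).\tag{15}$$

Here $p_l$ is the traffic that continues, and $q_l$ is the traffic that exits. We use two instances.

- **Series instance.** The set $\mathcal X$ contains those $x\in[0,1]^n$ for which some flow satisfies $x_i\ge p_l$ on $\mathsf S_l$ and $x_i\ge q_l$ on $\mathsf R_l$, for all $l$. The objective $F$ is the largest row sum. There is one scenario per row.
- **Parallel instance.** The conditions are instead $\sum_{i\in\mathsf R_l}x_i\ge p_l$ and $\sum_{i\in\mathsf S_l}x_i\ge q_l$. The objective $P$ is the sum of the row maxima. This is the PRC with $\hat f_i=0$, $f_i^+(t)=t$, and one unit budget per row.

Both feasible sets are polytopes, are closed upward in the cube, and contain $\mathbf 1$.

*Step 2: A good solution must locate the last level.* In the series instance, the indicator of $\bigcup_l\mathsf S_l$ is feasible, so $F^*\le1$. If $x$ is feasible and $F(x)\le K$, then $q_l\le K/k\le1/(4T)$ for all $l$. Summing (15) gives $p_T\ge1/2$, so $x_i\ge1/2$ throughout $\mathsf S_T$. However, at most $2K\le k/2$ entries of each row are that large.

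In the parallel instance, putting $1/k$ on every coordinate of every $\mathsf R_l$ shows that $P^*\le T/k$. If $x$ is feasible and $P(x)\le KT/k$, then $\sum_lq_l\le P(x)\le1/4$. Again $p_T\ge1/2$, so $\mathsf R_T$ has an entry of at least $1/(2k)$. However, at most $2KT\le k/2$ of the $8k$ rows of level $T$ have such an entry.

In both instances, a point chosen independently of level $T$ succeeds with probability at most $1/16$.

*Step 3: Queries as flow problems.* Consider a query $(\phi_i)$. If some $\phi_i$ is identically infinite, answer $\mathbf 1$. Otherwise replace $\phi_i(t)$ with $\min_{t\le s\le1}\phi_i(s)$. Since $\mathcal X$ is closed upward, an answer to the new query becomes an answer to the old one by raising coordinates. This conversion does not use the hidden sets. We may therefore assume that each $\phi_i$ is nondecreasing and, after a shift, that $\phi_i(0)=0$.

The query now amounts to minimizing

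$$\sum_l\big[A_l(p_l)+B_l(q_l)\big]\tag{16}$$

over flows, with unused coordinates set to zero. In the series instance, $A_l=\sum_{i\in\mathsf S_l}\phi_i$ and $B_l=\sum_{i\in\mathsf R_l}\phi_i$. In the parallel instance, $A_l=C_{\mathsf R_l}$ and $B_l=C_{\mathsf S_l}$, where

$$C_I(t):=\min\Big\{\sum_{i\in I}\phi_i(x_i):\ x\in[0,1]^I,\ \sum_{i\in I}x_i=t\Big\}.$$

All these functions are closed, convex and nondecreasing. A prime will denote the left derivative, taken to be $+\infty$ where the function is infinite. For $0<t\le1/2$, call level $l$ *$t$-blocking* if $B_l'(t)\le A_l'(t)$.

*Step 4: For a fixed query, a level is $t$-blocking with probability at least $1/4$.*

In the series instance, sort the rows by the sum of the numbers $\phi_i'(t)$. Let $\nu$ be the smallest sum in the upper half. With probability $1/2$, the row $\mathsf R_l$ lies in the lower half, and then $B_l'(t)\le\nu$. Condition on this event. If $\nu=0$, the level is blocking. Otherwise apply Lemma 4.1 to the upper half, with entries $\min\{1,\phi_i'(t)/\nu\}$. When $\nu=\infty$, use the indicators of $\phi_i'(t)=\infty$ instead. With probability at least $5/9$, we get $A_l'(t)\ge\nu$.

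In the parallel instance, sort the rows $I$ by $C_I'(t)$. Let $\nu$ be the largest value in the lower half. With probability $1/2$, the row $\mathsf R_l$ lies in the upper half, and then $A_l'(t)\ge\nu$. Condition on this event. If $\nu=\infty$, the level is blocking. Otherwise let $c_i$ be the largest minimizer of $\phi_i(s)-\nu s$ on $[0,1]$. The largest minimizer of $C_I(s)-\nu s$ is $\sum_{i\in I}c_i$, so

$$C_I'(t)\le\nu\iff\sum_{i\in I}c_i\ge t.$$

Apply Lemma 4.1 to the lower half, with entries $\min\{1,c_i/t\}$. With probability at least $5/9$, we get $B_l'(t)\le\nu$.

In both cases the probability of blocking is at least $5/18>1/4$.

*Step 5: Blocking levels halve the traffic.* Suppose that (16) has a finite minimum. Choose a minimizer with the smallest $\sum_lp_l$, and make each $q_l$ as small as (15) allows. The sequence $p_l$ is nonincreasing, since otherwise some $p_l$ could be lowered to $p_{l-1}$.

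If level $l$ is $t$-blocking and $p_{l-1}\le2t$, then $p_l\le t$. Indeed, if $p_l>t$, then $q_l<t$ and $B_l'(t)\le A_l'(t)<\infty$. Moving a little traffic from $p_l$ to $q_l$ keeps (15) valid and does not increase (16). This contradicts the choice of the minimizer.

*Step 6: Each solve exposes few levels.* Let $s=\lceil\log_2(4T)\rceil$. The solver keeps an initial segment of *exposed* levels, which is empty at the start. Given a query, it exposes new levels in order until it meets a $\frac12$-blocking level. It continues until it meets a $\frac14$-blocking level, and so on down to $2^{-s}$. It stops early if all levels become exposed.

If the search is completed, Step 5 shows that a finite minimum is attained by a flow with $p_l\le1/(4T)$ at the last exposed level. By (15), all later flow variables can then be zero. The solver therefore solves (16) with these variables fixed at zero, and breaks ties using only the query and the exposed levels. If this restricted minimum is infinite, so is the true one, and the solver answers $\mathbf 1$. This is a valid solver.

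By induction, the unexposed levels are independent of everything the algorithm has seen. By Step 4, each solve exposes at most $4s$ levels in expectation. Markov's inequality shows that level $T$ is exposed with probability at most $4sJ/T$. Together with Step 2, this gives

$$\frac12\le\frac{4sJ}T+\frac1{16}.$$

Hence $J\ge7T/(64s)$, as required. $\square$

## 5 A network congestion case study

Consider the routing model of Delage et al. (2015). Here $\mathcal X$ is the polytope of link loads of a splittable multicommodity routing, and $n$ is the number of links. Up to a common factor, a link of capacity $c$ with load $x\ge0$ costs

$$h(x,a,b)=\frac{(1+x)^{1+a}-1}{c-b-x}\qquad(x<c-b),$$

and $+\infty$ otherwise. The uncertain parameters satisfy $a\ge0$ and $0\le b<c$. This function is nonnegative, closed and convex in $x$. A nominal solve is a routing problem on the same network with modified convex link costs.

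Suppose that an operator has $m$ joint observations of the parameters of all links, with any dependence among links. Assume that some routing has finite cost in all of them. Theorem 3.1 minimizes the worst total congestion over these observations to any fixed relative accuracy with $O(n^{1/3}\log m\log^3n)$ routing problems. The count does not depend on the number of commodities or on how close the network is to saturation. The observed curves are used directly, so the two-curve envelope and its conservatism are avoided.

An operator who prefers the PRC may impose overlapping budgets, for instance one per router, one per region and one for the whole network. Theorem 3.2 gives the same count, with $m$ the number of budgets, provided that loads are capped strictly below the worst-case capacities.

Theorem 4.1 shows that no method treating the feasible set as an arbitrary black box can improve the exponent. It does not limit methods that exploit a known network topology.

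## 6 Conclusion

For nonnegative decomposable convex costs, with polynomially many scenarios or nonnegative budgets, robustness at a fixed relative accuracy costs $n^{1/3}$ exact nominal solves, up to logarithmic factors. Linear costs already force this number, and arbitrary convex curves add at most logarithmic factors to it.

Two questions remain open. The first is the optimal dependence on $\varepsilon$ as $\varepsilon\to0$. The second is whether the exponent $1/3$ persists for uncertainty sets that have neither few scenarios nor few nonnegative budget constraints.

## Appendix A Proof of Lemma 3.1

Divide the costs by $\tau$. Let $[a_i,b_i]$ be the set of $s\in\mathcal I_i$ with $\max_jh_{ij}(s)\le1$, and let $\mathcal X_1=\mathcal X\cap\prod_i[a_i,b_i]$. Every $x^*\in\mathcal X$ with $F(x^*)\le1$ lies in $\mathcal X_1$. If one of the intervals is empty, the target is too small. Otherwise denote the $2n$ slacks $x_i-a_i$ and $b_i-x_i$ by $\sigma_r(x)$.

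The first solve maximizes $\sum_r\sqrt{\sigma_r}$ over $\mathcal X_1$, or detects that $\mathcal X_1$ is empty. A slack that vanishes at the maximizer vanishes throughout $\mathcal X_1$. Otherwise a step of length $t$ toward a point where it is positive would gain order $\sqrt t$ and lose only order $t$.

The second solve maximizes $\sum_r\ln\sigma_r$ over $\mathcal X_1$, where the sum includes only the slacks that do not vanish identically. Call its answer $x^0$. Optimality gives $\sum_r\sigma_r(x)/\sigma_r(x^0)\le2n$ on $\mathcal X_1$. With $r_i=\min\{x_i^0-a_i,\ b_i-x_i^0\}$, it follows that

$$|x_i-x_i^0|\le2nr_i\qquad\text{for all }x\in\mathcal X_1.$$

This also holds when $r_i=0$, since $x_i$ is then constant on $\mathcal X_1$.

Put $\delta=1/(10n^2)$ and

$$\mathcal J_i=[a_i+\delta r_i,\ b_i-\delta r_i]\cap[x_i^0-2nr_i,\ x_i^0+2nr_i].$$

The box $\prod_i\mathcal J_i$ contains $x^0$. If $x^*$ exists, the box also contains $(1-\delta)x^*+\delta x^0$. Since $F(x^0)\le n$, this point has value at most $1+\delta n=\zeta$.

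If $r_i>0$, then $h_{ij}$ has slopes of absolute value at most $1/(\delta r_i)$ on $\mathcal J_i$, because it is convex with values in $[0,1]$ on $[a_i,b_i]$. The length of $\mathcal J_i$ is at most $4nr_i$. After mapping $\mathcal J_i$ onto $[0,1]$, the Lipschitz constant is at most $4n/\delta=40n^3$. If $r_i=0$, map the single point of $\mathcal J_i$ to $0$ and extend its costs as constants. Dividing all costs by $\zeta$ completes the proof. $\square$

## Appendix B Proof of Lemma 3.2

*Step 1: Sensitivities.* First assume that all $h_{ij}$ are nondecreasing. Let $g_{ij}$ be the right derivative of $h_{ij}$ on $[0,1)$. For weights $\omega\in\mathbb R^m_{+}$ of total at most $1$, put

$$G_i(s)=\frac1n+\sum_j\omega_jg_{ij}(s)^2,\qquad c_{ij}=\sup_{0\le s<1}\frac{g_{ij}(s)^2}{G_i(s)}.$$

Each $G_i$ is nondecreasing, with values in $[1/n,\ 1/n+1600n^6]$. Hence $[0,1)$ splits into at most $\kappa=1+\lfloor\log_2(1+1600n^7)\rfloor$ intervals, on each of which $\gamma\le G_i<2\gamma$ for some $\gamma$.

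On such an interval $I$, all the functions $g_{ij}^2$ approach their suprema at the right end. Therefore

$$\sum_j\omega_j\sup_Ig_{ij}^2=\sup_I\sum_j\omega_jg_{ij}^2\le2\gamma.$$

Dividing by $\gamma$ and summing over intervals and coordinates gives

$$\sum_j\omega_j\sum_ic_{ij}\le2\kappa n.\tag{17}$$

*Step 2: Choosing the weights.* Let $r=\lceil\log_2(2m)\rceil$, and start from $\omega_j=1/(2m)$. Call $j$ *bad* if $\sum_ic_{ij}>4r\kappa n$. Double the weights of all bad indices, and do this $r$ times in total.

By (17), the bad indices have total weight at most $1/(2r)$ each time. The total weight therefore stays at most $1$. Raising weights cannot increase any $c_{ij}$, so an index that is bad at the end was bad throughout. Its weight would then be $2^r/(2m)\ge1$, which is impossible. Thus, at the end,

$$\sum_ic_{ij}\le4r\kappa n\qquad\text{for all }j.\tag{18}$$

*Step 3: The regularizer.* Define

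$$\psi_i(s)=\int_0^s(s-t)G_i(t)\,dt,\qquad\psi(x)=\sum_i\psi_i(x_i).$$

Each $\psi_i$ is nonnegative, strictly convex and continuously differentiable. Convexity gives $(s-t)g_{ij}(t)\le h_{ij}(s)-h_{ij}(t)$, so

$$\int_0^s(s-t)g_{ij}(t)^2\,dt\le\frac12\big(h_{ij}(s)-h_{ij}(0)\big)^2\le\frac12h_{ij}(s).$$

Hence $\psi\le(1+F)/2$.

Suppose that the segment between $x_i$ and $z_i$ meets the intervals of Step 1 in lengths $l_1,l_2,\dots$, and let $\gamma_1,\gamma_2,\dots$ be the corresponding lower bounds on $G_i$. The contribution $D_i$ of coordinate $i$ to $D(z,x)$ is the integral of $|z_i-t|\,G_i(t)$ over this segment. So $D_i\ge\frac12\sum_q\gamma_ql_q^2$, and

$$|h_{ij}(z_i)-h_{ij}(x_i)|\le\sqrt{c_{ij}}\sum_q\sqrt{2\gamma_q}\,l_q\le\sqrt{4\kappa\,c_{ij}D_i}.$$

Summing over $i$, and using (18) with the Cauchy–Schwarz inequality, proves (3) with $16r\kappa^2n$ in place of $N$.

*Step 4: General convex terms.* Write $h_{ij}$ as the sum of its minimum value, a nonnegative nondecreasing convex function, and a nonnegative nonincreasing convex function. Both parts are at most $h_{ij}$ and obey the same Lipschitz bound. Apply Steps 1–3 to the nondecreasing parts and, after reflecting $[0,1]$, to the nonincreasing parts. The average of the two regularizers is still at most $(1+F)/2$. It satisfies (3) with $N=64r\kappa^2n$. $\square$
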